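# NEARLY TIGHT BOUNDS ON THE NOISE GAIN OF DISTRIBUTED CONVEX OPTIMIZATION WHEN GRADIENTS ARE READ AT NOISY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the noise gain in the noise-to-state exponential stability theorem of Mateos-Núñez and Cortés can be lowered. A network of $N$ agents minimizes a sum of convex functions on $\mathbb R^d$, $d\ge2$, with bounded Hessians. Only one function is assumed $r$-strongly convex. In our model, white noise of size $\sigma$ perturbs the agents' estimates, gradients are available only at those estimates, and all readings of estimates and gradients are noisy and have bounded gain. If the initial estimates carry a Gaussian offset of order $\sigma$, then every algorithm, even a nonlinear and centralized one, has worst-case mean square error $\Omega(dN\sigma^2/(r\log(NT)))$ per agent at time $T\ge1$. Consequently, a stability estimate that is uniform over the objectives and has a network-independent noise gain needs a settling time exponential in $N$. Distributed proportional-integral algorithms attain the bound up to the logarithm. For fixed $d$ and long horizons, a centralized estimator shows that the logarithm is also sharp. The proofs combine Girsanov's theorem, a cluster expansion of the likelihood ratio, and Lyapunov analysis.

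## 1. Introduction

Agents that minimize a sum of private convex functions must cope with errors in what they receive and in what they compute. Mateos-Núñez and Cortés [11] proved that a proportional-integral dynamics does so on strongly connected, weight-balanced digraphs. Its mean square error is at most a decaying exponential plus a constant, the *noise gain*, times the noise intensity. Their theorem needs only one strongly convex objective, and its constants are uniform over all objectives with given Hessian bounds. The noise gain it provides grows polynomially with the number of agents. Our aim is to find out how much of this growth is unavoidable.

*Literature review.* The dynamics in [11] comes from [19, 8]. Later work studies its robustness in discrete time [3] and designs noise-robust methods for unbalanced digraphs [20]. These are guarantees for particular algorithms.

Lower bounds on noise amplification are known for local linear feedback on lattices [1, 16] and for specific first-order methods on quadratics [13]. Noise is also known to bias particular algorithms on nonquadratic objectives, for example local and decentralized stochastic gradient descent [9, 18]. The classical lower bounds for arbitrary stochastic first-order algorithms [14, 21] assume that the query point is known exactly. Under strong convexity they decay at least polynomially in time, so they say little about the noise gain of a slow algorithm.

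An input that is set by the experimenter and then perturbed without being observed is called a Berkson error in statistics [2, 5]. Gaussian input errors lead to logarithmic rates. We borrow two ideas from the deconvolution literature: oscillating alternatives for lower bounds [4, 7] and deconvolution kernels for upper bounds [15]. Those arguments concern independent samples. Here the perturbation is a hidden diffusion, observed continuously and under arbitrary feedback. We know of no earlier lower bound of the order proved below for arbitrary algorithms in this setting.

*Statement of contributions.* We work with the objectives of [11] in dimension $d\ge2$. Each estimate is perturbed by noise, each gradient is evaluated at the perturbed estimate, and every reading is noisy. The algorithm may process the readings in any causal way. In this paragraph the Hessian upper bound and the gain of the readings are fixed.

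Our main result is a lower bound of order $dN\sigma^2/(r\log(NT))$ on the worst-case error per agent at time $T$, starting from slightly uncertain estimates. It implies that a uniform stability estimate with settling time polynomial in $N/r$ has noise gain at least of order $N/(r\log(N/r))$ for large $N/r$. It also implies that a gain independent of $N$ takes exponential time. The hard objectives are quadratics with a small ripple, whose sign moves the minimizer but is nearly invisible in the readings.

We complement this with upper bounds. Suitably tuned, the dynamics of [11] has gain $O(N/r)$ on bounded-degree expanders with bounded weights. A two-layer variant has gain at most $81N/r$ on every strongly connected, weight-balanced digraph. Finally, for fixed $d$ and long horizons, a centralized estimator that knows $\sigma$ and a bound on the minimizer matches the lower bound up to a constant.

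*Organization.* Section 2 collects preliminaries and Section 3 defines the model. Section 4 states the results, and Section 5 proves them. Section 6 concludes. The appendix contains a variance estimate used in the lower bound.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb 1$ for the vector of ones, and $\mathrm i$ for the imaginary unit. Bold letters denote stacked vectors $\boldsymbol x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$. An $N$-column matrix acts on such vectors through its Kronecker product with $\mathrm I_d$. We let $\Pi:=\mathrm I_N-\frac1N\mathbb 1\mathbb 1^\top$. The total variation distance is $\mathrm{TV}(P,P'):=\frac12\int|\mathrm dP-\mathrm dP'|$.

### 2.2. Graph theory

A weighted digraph has weights $\mathsf a_{ij}\ge0$, and $\mathsf a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is given by $(\mathsf L\boldsymbol x)^i=\sum_j\mathsf a_{ij}(x^i-x^j)$. The digraph is weight-balanced if $\mathbb 1^\top\mathsf L=0$. If it is also strongly connected, then $\mathsf S:=\frac12(\mathsf L+\mathsf L^\top)\succcurlyeq\mu\Pi$, where $\mu>0$ is the second smallest eigenvalue of $\mathsf S$. We set $w:=\max_i\sum_j\mathsf a_{ij}^2$.

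### 2.3. Stochastic differential equations

We use the following form of Girsanov's theorem. It is the vector version of [10, Theorem 7.7], applied conditionally on $\eta$.

**Lemma 2.1.** (Density of a process of diffusion type). *Let $\eta$ be a random element and let $a(t,y,\eta)$ be measurable and nonanticipative in the path $y$. Let $Q_0$ be the law of $(\eta,Y)$ when $Y/\sigma$ is a standard Brownian motion independent of $\eta$. Suppose that $\mathrm dY=a(t,Y,\eta)\,\mathrm dt+\sigma\,\mathrm dW$ has a weak solution on $[0,T]$, with $\eta$ known at time $0$. Suppose also that $\int_0^T\|a\|^2\mathrm dt<\infty$ almost surely, both for this solution and under $Q_0$. Then the law of $(\eta,Y)$ has $Q_0$-density*
$$\exp\Big(\frac1{\sigma^2}\int_0^Ta^\top\mathrm dY-\frac1{2\sigma^2}\int_0^T\|a\|^2\mathrm dt\Big).$$

We also use iterated Itô integrals. Let $M^1,\dots,M^m$ be complex martingales of the form $\int c^\top\mathrm dZ$, where $Z$ is a Brownian motion and $\|c_t\|\le\epsilon$. Let $\phi$ be a bounded kernel that is known at time $s$ and supported in a set $A\subseteq\{s<t_1<\dots<t_m\}$. Applying the Itô isometry $m$ times gives
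$$\mathbb E\Big[\Big|\int\phi\,\mathrm dM^1_{t_1}\cdots\mathrm dM^m_{t_m}\Big|^2\,\Big|\,\mathcal F_s\Big]\le\epsilon^{2m}\int_A|\phi|^2\le\epsilon^{2m}\operatorname{vol}(A)\sup|\phi|^2.\tag{2.1}$$
If $M$ is real and of this form, its stochastic exponential over an interval equals $1+\sum_{m\ge1}\int_{t_1<\dots<t_m}\mathrm dM_{t_1}\cdots\mathrm dM_{t_m}$. The series converges in $L^2$.

## 3. Network model and problem statement

Fix $N\ge2$ and $0<r\le R$. As in [11], let $\mathcal C$ be the class of tuples $(f_1,\dots,f_N)$ of twice continuously differentiable functions on $\mathbb R^d$ with
$$0\preccurlyeq\nabla^2f_i\preccurlyeq R\,\mathrm I\quad\text{for all }i,\qquad\nabla^2f_1\succcurlyeq r\,\mathrm I.$$
Let $x_{\min}$ minimize $\sum_if_i$. Write $\boldsymbol x^*:=\mathbb 1\otimes x_{\min}$ and $\tilde f(\boldsymbol x):=\sum_if_i(x^i)$.

The estimates $\boldsymbol x$ and the readings $Y$ evolve according to
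$$\boldsymbol x(t)=\boldsymbol x_0+\boldsymbol U(t)+\sigma\boldsymbol B(t),\qquad\mathrm dY=\begin{bmatrix}H\boldsymbol x\\ \nabla\tilde f(\boldsymbol x)\end{bmatrix}\mathrm dt+\sigma\,\mathrm dW,\quad Y(0)=0.\tag{3.1}$$
Here $\sigma>0$, and $\boldsymbol B$ and $W$ are independent standard Brownian motions. The process $\boldsymbol U$ is the update commanded by the algorithm.

Each row of the matrix $H$ describes one reading, such as an agent's own estimate, a neighbor's estimate, or their difference. The *reading gain* $h$ is the largest Euclidean norm of a column of $H$. For readings of the kinds just listed, $h$ is bounded in terms of the maximum degree.

**Definition 3.1.** (Algorithm). *An algorithm is a progressively measurable rule that determines $\boldsymbol U(t)$ from $Y|_{[0,t]}$ and a random seed $\xi$ independent of $(\boldsymbol x_0,\boldsymbol B,W)$. We require that (3.1) have a weak solution for every element of $\mathcal C$ and every $\boldsymbol x_0$. We also require that $\boldsymbol U$ be almost surely locally square integrable, both in closed loop and when $Y/\sigma$ is replaced by a Brownian motion.*

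The rule may depend on $N,d,r,R,\sigma$ and the network. It may pool all the readings, use unlimited noiseless memory, and apply unbounded gains. It learns about the objectives and about $\boldsymbol x_0$ only through $Y$.

**Remark 3.2.** (The proportional-integral dynamics is covered). Let $\mathrm dY^i=\nabla f_i(x^i)\mathrm dt+\sigma\mathrm dW^i$, and let $\mathrm dY^{ij}=(x^j-x^i)\mathrm dt+\sigma\mathrm dW^{ij}$ for each edge. Starting from $\boldsymbol U(0)=\boldsymbol z(0)=0$, set
$$\begin{aligned}\mathrm dU^i&=-\mathrm dY^i+\gamma\sum_j\mathsf a_{ij}\mathrm dY^{ij}+\sum_j\mathsf a_{ij}\big((z^j-z^i)\mathrm dt+\sigma\mathrm d\Xi^{ij}\big),\\ \mathrm dz^i&=-\sum_j\mathsf a_{ij}\mathrm dY^{ij},\end{aligned}\tag{3.2}$$
where the Brownian motions $\Xi^{ij}$ are part of the seed. This is [11, (4.3)] with $\mathbf J^{ij}=\sigma\mathrm I$ and $\mathbf J^{ii}=\sqrt2\sigma\mathrm I$. Thus our model splits the computation noise of [11] into two independent halves, one in the gradient reading and one in the update. The split has no effect on (3.2), but it is an assumption about the competing algorithms. •

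**Remark 3.3.** (Scope of the model). Consider any dynamics
$$\mathrm d\begin{bmatrix}\boldsymbol x\\ z\end{bmatrix}=\Big(a(z)+A(z)\begin{bmatrix}\boldsymbol x\\ \nabla\tilde f(\boldsymbol x)\end{bmatrix}\Big)\mathrm dt+\sigma_0\,\mathrm d\hat B,$$
with $z$ of any dimension, $z(0)$ fixed, $a$ and $A$ Lipschitz, and $\|A\|\le K$. Take $H=\mathrm I$ and $\sigma^2=\sigma_0^2/(2+K^2)$. Then $\sigma_0^2\mathrm I-\sigma^2AA^\top-\sigma^2\operatorname{diag}(\mathrm I,0)\succcurlyeq\sigma^2\mathrm I$. The noise can therefore be written, in law, as the sum of $\sigma A\,\mathrm dW$, of $(\sigma\mathrm d\boldsymbol B,0)$, and of a term generated from the seed. So all such dynamics are covered.

The model does not cover proximal oracles, gradients evaluated at noise-free points, or nonlinear processing of noise-free readings. •

We measure performance by $\operatorname{Err}(t):=\frac1N\mathbb E\|\boldsymbol x(t)-\boldsymbol x^*\|^2$. An algorithm is *noise-to-state exponentially stable with constants* $(C,D,\Gamma)$, where $C\ge1$ and $D>0$, if
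$$\operatorname{Err}(t)\le C\Delta e^{-Dt}+\Gamma d\sigma^2,\qquad\Delta:=\frac{\|\boldsymbol x_0\|^2}N+\|x_{\min}\|^2+\frac{\|\nabla\tilde f(\boldsymbol x^*)\|^2}{NR^2},\tag{3.3}$$
for all $t\ge0$, all deterministic $\boldsymbol x_0$, and all objectives in $\mathcal C$. We call $\Gamma$ the *noise gain* and $T_{\mathrm s}:=D^{-1}\ln(8C)$ the *settling time*.

The estimate [11, (4.5)], with $\boldsymbol z_0=0$ and constant $\Sigma$, implies (3.3) with $\Gamma=C_\theta|\Sigma|_{\mathcal F}^2/(Nd\sigma^2)$. Our problem is to determine how small $\Gamma$ can be.

## 4. Limits of robust distributed optimization

For $T>0$, define
$$\Lambda(T):=\ln\big(2N\lceil2(R+h)T\rceil\big),\qquad c_0:=1/40000.$$
We have not tried to optimize numerical constants. The following is our main result.

**Theorem 4.1.** (Lower bound for all algorithms). *Let $d\ge2$ and $T>0$. Let $\boldsymbol x_0$ be centered Gaussian with covariance $(\sigma^2/R)\mathrm I$, independent of the noise. For every algorithm there are objectives in $\mathcal C$ such that*
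$$\operatorname{Err}(T)\ \ge\ \tfrac12\|x_{\min}\|^2\ \ge\ c_0\,\frac R{R+h}\,\frac{dN\sigma^2}{r\,\Lambda(T)}.\tag{4.1}$$
*The same holds with $\mathbb E\|\hat x-x_{\min}\|^2$ in place of $\operatorname{Err}(T)$, for any given estimator $\hat x$ computed from $\xi$ and $Y|_{[0,T]}$. The objectives can be chosen so that $\|x_{\min}\|^2\le dN\sigma^2/r$ and $\|\nabla\tilde f(\boldsymbol x^*)\|^2\le2r^2\|x_{\min}\|^2$.*

The hard objectives depend on $\sigma$ and $T$. This suffices to constrain (3.3), whose constants are uniform over $\mathcal C$. The next statement needs no assumption on the initial condition.

**Corollary 4.2.** (Noise gain versus settling time). *Let $d\ge2$. Every algorithm satisfying (3.3) has*
$$\Gamma+\frac1R\ \ge\ \frac{c_0}2\,\frac R{R+h}\,\frac N{r\,\Lambda(T_{\mathrm s})}.$$
*In particular, fix $r$, $R$ and $h$, and let $N\to\infty$. If $T_{\mathrm s}$ is polynomial in $N$, then $\Gamma=\Omega(N/\log N)$. If $\Gamma$ is bounded, then $T_{\mathrm s}=e^{\Omega(N)}$.*

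*Proof.* Take the objectives of Theorem 4.1 for $T=T_{\mathrm s}$, and average (3.3) over the Gaussian $\boldsymbol x_0$. We have $\mathbb E\Delta\le d\sigma^2/R+2\|x_{\min}\|^2$ and $Ce^{-DT_{\mathrm s}}=1/8$. Hence
$$\tfrac12\|x_{\min}\|^2\le\tfrac14\|x_{\min}\|^2+\big(\Gamma+\tfrac1{8R}\big)d\sigma^2,$$
and the claim follows from (4.1). ∎

We next show that distributed algorithms attain the order $N/r$. Besides (3.2), we consider a *two-layer algorithm*. Each agent reads its own estimate through $\mathrm d\hat Y^i=Rx^i\mathrm dt+\sigma\mathrm d\hat W^i$, so that $h=R$. It steers the estimate towards a set point $p^i$ by means of
$$U^i(t)=p^i(t)+R\int_0^tp^i(s)\,\mathrm ds-\hat Y^i(t).\tag{4.2}$$
The set points start at $\boldsymbol p(0)=\boldsymbol z(0)=0$ and follow a slowed copy of (3.2):
$$\begin{aligned}\mathrm dp^i&=\varepsilon\Big(-\mathrm dY^i+\gamma\sum_j\mathsf a_{ij}\mathrm dP^{ij}+\sum_j\mathsf a_{ij}\big((z^j-z^i)\mathrm dt+\sigma\mathrm d\Xi^{ij}\big)\Big),\\ \mathrm dz^i&=-\varepsilon\sum_j\mathsf a_{ij}\mathrm dP^{ij},\qquad\mathrm dP^{ij}:=(p^j-p^i)\mathrm dt+\sigma\mathrm d\tilde\Xi^{ij}.\end{aligned}\tag{4.3}$$
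All messages are noisy, and the algorithm does not use the value of $\sigma$.

**Proposition 4.3.** (Distributed algorithms with linear noise gain). *Let the digraph be strongly connected and weight-balanced. Define*
$$\beta:=\frac\mu{3R},\qquad\gamma:=\beta+\frac2\beta,\qquad D_0:=\min\Big\{\frac r{8N},\frac{\mu^2}{9R}\Big\},$$
$$\kappa:=\big(\gamma^2+1+(1+\beta^2)^2+\beta^2\big)w+2+2\beta^2.$$

*(i) The algorithm (3.2) satisfies (3.3) with $C=2+4\beta^2+\beta^{-2}$, $D=D_0$ and $\Gamma=\kappa/D_0$.*

*(ii) Multiply the weights by a common factor so that $\mu=3R$, and take $\varepsilon=1/\kappa=1/(15w+4)$. Then (4.2)–(4.3) satisfies (3.3) with $C=10$, $D=\varepsilon r/(8N)$ and $\Gamma=81N/r$.*

Fix $R$ and consider digraphs with bounded degrees, bounded weights, and $\mu$ bounded away from zero. Part (i) gives $\Gamma=O(N/r)$ and $T_{\mathrm s}=O(N/r)$. By Corollary 4.2, no algorithm with bounded reading gain and polynomial settling time improves this noise gain by more than a factor $O(\log(N/r))$. Part (ii) yields the same conclusion for the two-layer algorithm whenever $w/\mu^2$ is polynomial in $N$. This includes all balanced, strongly connected digraphs with unit weights.

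The tuning in (i) is of the type used in [8] for the noiseless problem. The tuning in [11, Theorem 4.2] has $\gamma>2NR/r$, because there $\beta<K_1/K_2$, $K_1\le r/N$ and $K_2\ge R$.

The last result shows that the logarithm in Theorem 4.1 cannot be removed.

**Theorem 4.4.** (Sharpness of the logarithm). *For each $d$ there is a constant $C_d$ with the following property. Let $H=R\,\mathrm I$, let $\boldsymbol x_0$ be as in Theorem 4.1, and let $RT\ge(2NR/r)^{C_d}$. There is a centralized algorithm, which uses $\sigma$ and $T$, whose estimator $\hat x$ satisfies*
$$\mathbb E\|\hat x-x_{\min}\|^2\le C_d\,\frac{N\sigma^2}{r\ln(RT)}$$
*for all objectives in $\mathcal C$ with $\|x_{\min}\|^2\le dN\sigma^2/r$. Hence, for fixed $d\ge2$, the minimax risk over these objectives is of exact order $N\sigma^2/(r\ln(RT))$.*

**Remark 4.5.** (Quadratics do not show the obstruction). If the gradients are affine, a centered perturbation of the estimate does not change the mean of the gradient reading. Holding $d+1$ affinely independent set points then estimates the coefficients of the total gradient with mean square error $O(1/T)$. The logarithmic rate is therefore due to nonquadratic objectives. •

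## 5. Indistinguishable objectives and stability analysis

In Sections 5.1–5.4 we fix $T$ and set
$$\tau:=\frac1{2(R+h)},\qquad n:=\lceil T/\tau\rceil,\qquad k^2:=\frac{32\Lambda(T)}{\sigma^2\tau},\qquad\ell^2:=\frac{(N-1)R}{rk^2}.\tag{5.1}$$
Note that $k\ell\ge1$, that $R\tau\le1/2$, and that $\Lambda(T)=\ln(2Nn)>1$.

### 5.1. Rippled quadratics

For $s\in\{-1,1\}$, define on $\mathbb R^2$
$$g_s(u,v):=\frac R4\Big(\frac{u^2}{k^2\ell^2}+v^2\Big)+s\,\psi(u,v),\qquad\psi(u,v):=\frac R{4k^2}\sin\frac u\ell\,\cos kv.$$
The ripple $\psi$ oscillates quickly in the stiff direction $v$ and slowly in the soft direction $u$.

Let $d':=\lfloor d/2\rfloor$, and group the first $2d'$ coordinates of $x\in\mathbb R^d$ into pairs $(u_m,v_m)$. For an array of signs $(s_{im})$, set
$$f_1(x):=\frac r2\|x\|^2,\qquad f_i(x):=\sum_{m=1}^{d'}g_{s_{im}}(u_m,v_m)\quad(i\ge2).\tag{5.2}$$

**Lemma 5.1.** (The sign of the ripple moves the minimizer). *The objectives (5.2) belong to $\mathcal C$. Suppose that $s_{im}=s_m$ for all $i\ge2$. Then $x_{\min}$ has coordinates $u_m=-s_m\alpha_0\ell$, where $\alpha_0\in(\frac17,\frac16)$ solves $6\alpha_0=\cos\alpha_0$, and all its other coordinates vanish. In this case $\|\nabla\tilde f(\boldsymbol x^*)\|^2\le2r^2\|x_{\min}\|^2$.*

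*Proof.* We have $g_s=\frac R{4k^2}G(u/\ell,kv)$, where $G(\alpha,\theta)=\alpha^2+\theta^2+s\sin\alpha\cos\theta$. The Hessian of $\sin\alpha\cos\theta$ has eigenvalues $-\sin(\alpha\pm\theta)$, so $\mathrm I\preccurlyeq\nabla^2G\preccurlyeq3\,\mathrm I$. With $E=\operatorname{diag}(1/(k\ell),1)$, it follows that $0\preccurlyeq\nabla^2g_s=\frac R4E(\nabla^2G)E\preccurlyeq R\,\mathrm I$.

The sum of the objectives is strongly convex, separable over the pairs, and even in each $v_m$. Hence $v_m=0$ at the minimizer. In the variable $\alpha=u_m/\ell$, it remains to minimize $\frac{r\ell^2}4(3\alpha^2+s_m\sin\alpha)$, which gives $\alpha=-s_m\alpha_0$. Finally, $\nabla f_1(x_{\min})=rx_{\min}$, and the other gradients all equal $-rx_{\min}/(N-1)$. ∎

For later use, we record that
$$\nabla\psi(u,v)=2\operatorname{Re}\big(\chi(u)e^{\mathrm ikv}\big),\qquad\chi(u):=\frac R{8k}\Big(\frac{\cos(u/\ell)}{k\ell},\ \mathrm i\sin\frac u\ell\Big),\qquad\|\chi\|\le\frac R{8k}.\tag{5.3}$$

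### 5.2. Hiding the sign of a ripple

The next proposition is the core of the lower bound. A hidden Brownian motion $b$ is seen through a linear channel $V$, and through a channel $Z$ whose drift oscillates in $b$. Reversing the sign of this drift has an exponentially small effect, even though the drift itself is not exponentially small.

**Proposition 5.2.** (Adaptive observations do not reveal the sign). *Under a measure $Q$, let the following be independent: a scalar Brownian motion $b$ started at a time not later than $-\tau$, a scalar Brownian motion $W^1$, a planar Brownian motion $Z$ with filtration $(\mathcal Z_t)$, and a random element $\zeta$. Define $V$ on $[-\tau,(n+1)\tau]$ by*
$$\mathrm dV=\tau^{-1}b\,\mathrm dt+\mathrm dW^1,\qquad V(-\tau)=0.$$
*Let $c$ be a $\mathbb C^2$-valued process, progressive for $\sigma(\zeta,V)\vee\mathcal Z_t$, with $\|c_t\|\le1/(6\sqrt\tau)$. For $\nu>0$, put $a_t:=2\operatorname{Re}(c_te^{\mathrm i\nu b_t})$ and*
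$$\mathrm dP_\pm:=\exp\Big(\pm\int_0^{n\tau}a^\top\mathrm dZ-\frac12\int_0^{n\tau}\|a\|^2\mathrm dt\Big)\mathrm dQ.$$
*Then the laws of $(\zeta,V,Z)$ under $P_+$ and $P_-$ are within total variation distance $n\,e^{-\nu^2\tau/32}$.*

*Proof.* All expectations are under $Q$. Let $L_m^\pm$ be the stochastic exponential of $\pm\int a^\top\mathrm dZ$ over the window $I_m:=[(m-1)\tau,m\tau]$. The distance to be bounded is
$$\frac12\,\mathbb E\,\Big|\mathbb E\Big[\prod_{m=1}^nL_m^+-\prod_{m=1}^nL_m^-\,\Big|\,\zeta,V,Z\Big]\Big|.\tag{5.4}$$

*Step 1: localization in time.* We use a one-dimensional form of the Mayer expansion of statistical mechanics:
$$\prod_mL_m^+-\prod_mL_m^-=\sum_{1\le j\le l\le n}\Big(\prod_{m\le j-2}L_m^+\Big)F_{jl}\Big(\prod_{m\ge l+2}L_m^-\Big),\tag{5.5}$$
where
$$F_{jl}:=\prod_{m=j}^l(L_m^+-1)-\prod_{m=j}^l(L_m^--1).$$
To verify (5.5), expand $\prod_mL_m^\pm=\sum_S\prod_{m\in S}(L_m^\pm-1)$ over the subsets $S$ of $\{1,\dots,n\}$. Split each $S$ into maximal runs of consecutive integers. Telescope the difference one run at a time, with sign $+$ on earlier runs and sign $-$ on later ones. Then sum over all $S$ that have $\{j,\dots,l\}$ as a maximal run. Such sets omit $j-1$ and $l+1$ and are otherwise unrestricted, so the outer factors sum back to the products in (5.5).

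*Step 2: removal of the outer factors.* Fix $j\le l$, and let $J:=[(j-2)\tau,(l+1)\tau]$. Let $\mathcal G$ be generated by $\zeta$, by $V$, and by the path of $b$ outside the interior of $J$. Put
$$\bar F_{jl}:=\mathbb E[F_{jl}\mid\mathcal G\vee\mathcal Z_{n\tau}].$$
This variable is measurable for $\mathcal G\vee\mathcal Z_{l\tau}$, because later increments of $Z$ are independent of $F_{jl}$ and of this $\sigma$-field.

The two outer products in (5.5) are nonnegative and measurable for $\mathcal G\vee\mathcal Z_{n\tau}$. The right one has conditional mean one given $\mathcal G\vee\mathcal Z_{l\tau}$. The left one has mean one and is measurable for $\mathcal G\vee\mathcal Z_{(j-1)\tau}$. Therefore the term $(j,l)$ contributes at most $\delta_{jl}/2$ to (5.4), where
$$\delta_{jl}:=\operatorname{ess\,sup}\ \mathbb E\big[|\bar F_{jl}|\ \big|\ \mathcal G\vee\mathcal Z_{(j-1)\tau}\big].$$

*Step 3: only odd orders survive.* Let $M^{1}:=\int c^\top\mathrm dZ$, and let $M^{-1}$ be its complex conjugate. Then $a^\top\mathrm dZ=\sum_{q=\pm1}e^{\mathrm i\nu qb_t}\mathrm dM^q$. Expand each factor $L_m^\pm-1$ in iterated integrals. A term of total order $p$ carries the sign $(\pm1)^p$, so the even orders cancel in $F_{jl}$ and
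$$F_{jl}=2\sum_{\substack{p_j,\dots,p_l\ge1\\ p=p_j+\dots+p_l\text{ odd}}}\ \sum_{q\in\{\pm1\}^p}\int e^{\mathrm i\nu(q_1b_{t_1}+\dots+q_pb_{t_p})}\,\mathrm dM^{q_1}_{t_1}\cdots\mathrm dM^{q_p}_{t_p}.$$
The integral runs over $t_1<\dots<t_p$ with exactly $p_m$ of the times in $I_m$. This set has volume at most $\tau^p$, and the series converges in $L^2$ by (2.1).

The martingales $M^{\pm1}$ depend only on $(\zeta,V,Z)$, and $Z$ is independent of $(\zeta,V,b)$. Hence conditioning on $\mathcal G\vee\mathcal Z_{n\tau}$ replaces each kernel by its conditional expectation given $\mathcal G$. This is immediate for step kernels and extends to the others by (2.1).

Since $p$ is odd, $q_1+\dots+q_p\ne0$. By Lemma A.1, the variable $q_1b_{t_1}+\dots+q_pb_{t_p}$ is Gaussian given $\mathcal G$, with variance at least $\tau/16$. Each conditioned kernel therefore has modulus at most $e^{-\nu^2\tau/32}$.

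By (2.1), each conditioned integral has conditional $L^2$ norm at most $6^{-p}e^{-\nu^2\tau/32}$. There are $2^p$ choices of $q$, so
$$\delta_{jl}\le2e^{-\nu^2\tau/32}\Big(\sum_{p\ge1}3^{-p}\Big)^{l-j+1}=2\cdot2^{-(l-j+1)}e^{-\nu^2\tau/32}.$$
Summing $\delta_{jl}/2$ over $l\ge j$ and over $j\le n$ gives the result. ∎

### 5.3. Indistinguishability in closed loop

Let $O$ consist of the seed $\xi$, the readings $Y|_{[0,T]}$, and all the $u$-coordinates of $\boldsymbol x_0+\sigma\boldsymbol B(T)$. Then $O$ determines every estimator $\hat x$, as well as all the $u$-coordinates of $\boldsymbol x(T)$.

**Proposition 5.3.** (Reversing one ripple at all agents). *Let $\boldsymbol x_0$ be as in Theorem 4.1, and fix an algorithm. Consider two sign arrays in (5.2) that differ only in the entries with one given index $m$. The corresponding laws of $O$ are within total variation distance $1/2$.*

*Proof.* *Step 1: sampled algorithms suffice.* For $\delta>0$, define a rule $\boldsymbol U^\delta$ as follows. On $[j\delta,(j+1)\delta)$ it equals the average of $\boldsymbol U$ over the preceding interval of length $\delta$. It equals $0$ if $j=0$ or if that average is undefined. The closed loop of $\boldsymbol U^\delta$ has a unique solution, obtained one interval at a time.

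Apply Lemma 2.1 with $\eta=(\xi,\boldsymbol x_0,\boldsymbol B)$. Under $Q_0$ we have $\boldsymbol U^\delta\to\boldsymbol U$ in $L^2[0,T]$ almost surely. The drift of $Y$ is Lipschitz in $\boldsymbol x$, so the densities converge in probability. All of them have mean one, and hence they converge in $L^1$ by Scheffé's lemma. It is therefore enough to prove the claim for $\boldsymbol U^\delta$, which we extend by zero to $[0,n\tau]$.

*Step 2: one agent at a time.* By the triangle inequality, it is enough to show that changing a single sign $s_{im}$ changes the law of $O$ by at most $1/(2N)$.

Let $(u_t,v_t)$ be the $m$th pair of coordinates of $x^i(t)$. Write $v_t=\bar v_t+\sigma b_t$, where $\bar v_t$ is the corresponding coordinate of $\boldsymbol U^\delta(t)$. By the assumption on $\boldsymbol x_0$, the process $b$ can be realized as a Brownian motion started at time $-1/R\le-\tau$.

For $s_{im}=\pm1$, the drift of $Y$ has the form
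$$\omega_t+\sigma b_t\,\mathbf e\pm\mathbf P\,\nabla\psi(u_t,v_t).$$
Here $\mathbf P$ is the isometric embedding of $\mathbb R^2$ into the relevant gradient readings, and $\mathbf e$ is a constant vector with $\|\mathbf e\|^2\le h^2+R^2/4$. The term $\omega_t$ is a function of $\boldsymbol U^\delta(t)$ and of the coordinates of $\boldsymbol x_0+\sigma\boldsymbol B(t)$ other than $\sigma b_t$. It is the same function for both signs.

Since $\tau\|\mathbf e\|\le1/2$, the matrix $\mathbf C:=(\mathrm I-\tau^2\mathbf e\mathbf e^\top-\frac14\mathbf P\mathbf P^\top)^{1/2}$ is well defined. We may therefore realize the reading noise as
$$\mathrm dW=\tau\mathbf e\,\mathrm dW^1+\tfrac12\mathbf P\,\mathrm dW^2+\mathbf C\,\mathrm dW^3,$$
with independent standard Brownian motions $W^1,W^2,W^3$. Then
$$\mathrm dY=\omega_t\,\mathrm dt+\sigma\tau\mathbf e\,\mathrm dV+\tfrac\sigma2\mathbf P\,\mathrm dZ+\sigma\mathbf C\,\mathrm dW^3,\tag{5.6}$$
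where
$$\mathrm dV=\tau^{-1}b\,\mathrm dt+\mathrm dW^1,\qquad\mathrm dZ=\pm\tfrac2\sigma\nabla\psi(u_t,v_t)\,\mathrm dt+\mathrm dW^2.$$

Let $\zeta$ collect $\xi$, $W^3$, and all coordinates of $\boldsymbol x_0+\sigma\boldsymbol B$ other than $\sigma b$. Solving (5.6) one sampling interval at a time expresses $Y$, $u$ and $\bar v$ as causal functions of $(\zeta,V,Z)$. These functions do not depend on the sign. In particular, $O$ is a fixed function of $(\zeta,V,Z)$.

By (5.3), the drift of $Z$ equals $\pm2\operatorname{Re}(c_te^{\mathrm i\nu b_t})$, with
$$\nu:=k\sigma,\qquad c_t:=\tfrac2\sigma\chi(u_t)e^{\mathrm ik\bar v_t}.$$
Since $R\tau\le1/2$ and $\nu^2\tau\ge1$, we have $\|c_t\|\le R/(4\nu)\le1/(8\sqrt\tau)$. By Lemma 2.1 with $\eta=(\zeta,V,b)$, the two laws of $(\zeta,V,b,Z)$ are the measures $P_\pm$ of Proposition 5.2. The distance between the laws of $O$ is thus at most $ne^{-\nu^2\tau/32}=ne^{-\Lambda(T)}=1/(2N)$. ∎

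### 5.4. Proof of Theorem 4.1

We conclude by Assouad's method [17]. Take $s_{im}=s_m$, with $(s_m)$ uniform on $\{\pm1\}^{d'}$. Let $\hat u$ be the coordinate $u_m$ of $\hat x$, or of some $x^j(T)$. It is a function of $O$, and
$$(\hat u+\alpha_0\ell)^2+(\hat u-\alpha_0\ell)^2\ge2\alpha_0^2\ell^2.$$
Fix the signs other than $s_m$. By Proposition 5.3, the minimum of the two laws of $O$ has mass at least $1/2$. Integrating the last inequality against this minimum shows that the two mean square errors of $\hat u$ add up to at least $\alpha_0^2\ell^2$.

Now average over the signs and sum over $m$. For $\operatorname{Err}(T)$, average over $j$ as well. The result is at least $\frac12d'\alpha_0^2\ell^2$, which equals $\frac12\|x_{\min}\|^2$ for every choice of signs. Some choice of signs therefore satisfies the first inequality in (4.1).

By (5.1),
$$\ell^2=\frac{(N-1)R\sigma^2}{64\,r(R+h)\Lambda(T)}.$$
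The second inequality follows from $d'\ge d/3$, $N-1\ge N/2$ and $\alpha_0>1/7$. The same formula gives $\|x_{\min}\|^2\le dN\sigma^2/r$. The bound on the gradients is part of Lemma 5.1. ∎

### 5.5. Proof of Proposition 4.3

We use the Lyapunov function of [8, 11], and we treat a gradient at a shifted point as an inexact gradient, in the spirit of [6]. Both algorithms have the form $\boldsymbol x=\boldsymbol p+\boldsymbol e$ with
$$\mathrm d\boldsymbol p=-\varepsilon\big(\nabla\tilde f(\boldsymbol p+\boldsymbol e)+\gamma\mathsf L\boldsymbol p+\mathsf L\boldsymbol z\big)\mathrm dt+\varepsilon\,\mathrm d\boldsymbol M_1,\qquad\mathrm d\boldsymbol z=\varepsilon\mathsf L\boldsymbol p\,\mathrm dt+\varepsilon\,\mathrm d\boldsymbol M_2,$$
where $\boldsymbol M_1$ and $\boldsymbol M_2$ are martingales. In case (i), $\varepsilon=1$ and $\boldsymbol e=0$.

Choose $\boldsymbol z^*=\Pi\boldsymbol z^*$ with $\mathsf L\boldsymbol z^*=-\nabla\tilde f(\boldsymbol x^*)$. Then $\|\boldsymbol z^*\|\le\|\nabla\tilde f(\boldsymbol x^*)\|/\mu$. Define
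$$\tilde{\boldsymbol p}:=\boldsymbol p-\boldsymbol x^*,\qquad\boldsymbol y:=\Pi(\beta\tilde{\boldsymbol p}+\boldsymbol z-\boldsymbol z^*),\qquad\boldsymbol g:=\nabla\tilde f(\boldsymbol x)-\nabla\tilde f(\boldsymbol x^*),$$
and let $\mathrm V:=\frac12\|\tilde{\boldsymbol p}\|^2+\frac12\|\boldsymbol y\|^2$.

Since $\Pi\mathsf L=\mathsf L\Pi=\mathsf L$, the drift of $\tilde{\boldsymbol p}$ is $-\varepsilon(\boldsymbol g+\frac2\beta\mathsf L\tilde{\boldsymbol p}+\mathsf L\boldsymbol y)$. The drift of $\boldsymbol y$ is $-\varepsilon(\beta\Pi\boldsymbol g+\mathsf L\tilde{\boldsymbol p}+\beta\mathsf L\boldsymbol y)$. The first-order part of the drift of $\mathrm V$ is therefore $-\varepsilon\mathrm W$, where
$$\mathrm W=\tilde{\boldsymbol p}^\top\boldsymbol g+\beta\boldsymbol y^\top\boldsymbol g+\Big[\tfrac2\beta\tilde{\boldsymbol p}^\top\mathsf S\tilde{\boldsymbol p}+2\tilde{\boldsymbol p}^\top\mathsf S\boldsymbol y+\beta\boldsymbol y^\top\mathsf S\boldsymbol y\Big].$$

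We bound the three parts of $\mathrm W$ from below. The form $\frac3{2\beta}\tilde{\boldsymbol p}^\top\mathsf S\tilde{\boldsymbol p}+2\tilde{\boldsymbol p}^\top\mathsf S\boldsymbol y+\frac{2\beta}3\boldsymbol y^\top\mathsf S\boldsymbol y$ is nonnegative. Hence the bracket is at least $\frac\mu{2\beta}\|\Pi\tilde{\boldsymbol p}\|^2+\frac{\beta\mu}3\|\boldsymbol y\|^2$.

Next, $(\tilde{\boldsymbol p}+\boldsymbol e)^\top\boldsymbol g$ is at least $\|\boldsymbol g\|^2/R$ by co-coercivity. It is also at least $r\|\tilde p^1+e^1\|^2$ by strong convexity. Combining these bounds with weights $\frac34$ and $\frac14$, and using $\boldsymbol e^\top\boldsymbol g\le\|\boldsymbol g\|^2/(4R)+R\|\boldsymbol e\|^2$, we get
$$\tilde{\boldsymbol p}^\top\boldsymbol g\ge\tfrac1{2R}\|\boldsymbol g\|^2+\tfrac r8\|\tilde p^1\|^2-2R\|\boldsymbol e\|^2.$$

Finally, $\beta\boldsymbol y^\top\boldsymbol g\ge-\frac1{2R}\|\boldsymbol g\|^2-\frac{\beta^2R}2\|\boldsymbol y\|^2$. With $\beta=\mu/(3R)$, the three bounds give
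$$\mathrm W\ge\tfrac r8\|\tilde p^1\|^2+\tfrac{3R}2\|\Pi\tilde{\boldsymbol p}\|^2+\tfrac{\mu^2}{18R}\|\boldsymbol y\|^2-2R\|\boldsymbol e\|^2\ge D_0\mathrm V-2R\|\boldsymbol e\|^2.$$
The last step uses $\|\tilde{\boldsymbol p}\|^2\le2N(\|\tilde p^1\|^2+3\|\Pi\tilde{\boldsymbol p}\|^2)$.

Each coordinate of $\boldsymbol M_1$ has quadratic variation rate at most $\sigma^2((\gamma^2+1)w+2)$. Since $\beta\gamma-1=1+\beta^2$, each coordinate of $\beta\boldsymbol M_1+\boldsymbol M_2$ has rate at most $\sigma^2(((1+\beta^2)^2+\beta^2)w+2\beta^2)$. The coefficients are globally Lipschitz, so Itô's formula yields
$$\tfrac{\mathrm d}{\mathrm dt}\mathbb E\mathrm V\le-\varepsilon D_0\,\mathbb E\mathrm V+2\varepsilon R\,\mathbb E\|\boldsymbol e\|^2+\tfrac12\varepsilon^2\kappa Nd\sigma^2.\tag{5.7}$$
Moreover, $2\mathrm V(0)\le(1+2\beta^2)\|\tilde{\boldsymbol p}(0)\|^2+2\|\nabla\tilde f(\boldsymbol x^*)\|^2/\mu^2$. Part (i) follows by integrating (5.7).

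For (ii), we have $\beta=1$ and $D_0=r/(8N)$. Equations (3.1) and (4.2) give
$$\mathrm d\boldsymbol e=-R\boldsymbol e\,\mathrm dt+\sigma(\mathrm d\boldsymbol B-\mathrm d\hat{\boldsymbol W}),\qquad\boldsymbol e(0)=\boldsymbol x_0.\tag{5.8}$$
Thus $\mathbb E\|\boldsymbol e(t)\|^2\le\|\boldsymbol x_0\|^2e^{-2Rt}+Nd\sigma^2/R$. Integrating (5.7) with $\varepsilon\kappa=1$, we obtain
$$\mathbb E\mathrm V(t)\le\big(\mathrm V(0)+2\|\boldsymbol x_0\|^2\big)e^{-\varepsilon D_0t}+20N^2d\sigma^2/r.$$
The claim follows from $\|\boldsymbol x-\boldsymbol x^*\|^2\le4\mathrm V+2\|\boldsymbol e\|^2$ and $2/R\le N/r$. ∎

### 5.6. Proof of Theorem 4.4

Measure time in units of $1/R$, length in units of $\sigma/\sqrt R$, and the objectives in units of $\sigma^2$. In these units the noise level and the Hessian bound both equal one. The function $F:=\frac1N\sum_if_i$ has a $1$-Lipschitz gradient and is $\frac r{NR}$-strongly convex. Its minimizer lies in the ball of radius $\rho:=\sqrt{dNR/r}\ge1$. Below, $C$ denotes constants that depend only on $d$.

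*Sampling.* Let $n$ be the integer part of the rescaled horizon. Draw $p_1,\dots,p_n$ independently from the density $\pi(p)\propto(1+\|p\|)^{-d-3}$. During $[m-1,m)$, all agents apply (4.2) with set point $p_m$.

By (5.8), the offset $\boldsymbol e$ is a stationary Ornstein–Uhlenbeck process with standard Gaussian marginals. It is independent of the set points and of the noise in the gradient readings. Let $y_m$ be the increment of the gradient readings over $[m-1,m]$, averaged over the agents. If $\varphi$ denotes the standard Gaussian density, then
$$\mathbb E[y_m\mid p_m]=(\nabla F*\varphi)(p_m),\qquad\mathbb E[\|y_m\|^2\mid p_m]\le C(\rho+\|p_m\|)^2.$$

*Deconvolution.* Fix a real, even kernel $K$ with integral one, whose Fourier transform $\hat K$ is smooth and supported in the unit ball. For $k\ge1$, put $K_k(x):=k^dK(kx)$. Since $K$ is even, Taylor's formula gives $\sup|F*K_k-F|\le C/k^2$.

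Following [15], let $\tilde K$ have Fourier transform $\hat K(\omega/k)e^{\|\omega\|^2/2}$, so that $\tilde K*\varphi=K_k$. Integrating by parts in the inversion formula gives $|\tilde K(x)|\le Ce^{k^2}(1+\|x\|)^{-d-4}$. Define
$$\hat G(x):=\frac1n\sum_{m=1}^n\frac{\tilde K(x-p_m)}{\pi(p_m)}\,y_m,\qquad\hat F(x):=\int_0^1x^\top\hat G(tx)\,\mathrm dt.$$
Then $\mathbb E\hat G=\nabla(F*K_k)$, and so $\mathbb E\hat F(x)=(F*K_k)(x)-(F*K_k)(0)$.

For $\|x\|\le\rho$, each summand of $\hat G(x)$ has second moment at most
$$Ce^{2k^2}\rho^2\int(1+\|x-p\|)^{-2d-8}(1+\|p\|)^{d+5}\mathrm dp\le Ce^{2k^2}\rho^{d+7}.$$
The Ornstein–Uhlenbeck semigroup has spectral gap one. Hence summands whose indices differ by $j\ge1$ have correlation at most $e^{-(j-1)}$. It follows that $\operatorname{Var}\hat F(x)\le Ce^{2k^2}\rho^{d+9}/n$.

*Minimization.* Let $\hat x$ minimize $\hat F$ over a $(1/k)$-net of the ball with at most $(3\rho k)^d$ points. The expected maximum of $|\hat F-\mathbb E\hat F|$ over the net is at most the square root of the sum of the variances. Comparing $\hat x$ with the net point nearest to $x_{\min}$, we get
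$$\mathbb E\big[F(\hat x)-F(x_{\min})\big]\le\frac C{k^2}+\frac{Ce^{2k^2}\rho^{d+5}}{\sqrt n}.$$
Take $k^2=\frac1{16}\ln n$. If $C_d$ is large enough, then $k\ge1$ and $\rho^{d+5}\le n^{1/8}$, so the right side is at most $C/\ln n$. By strong convexity, $\mathbb E\|\hat x-x_{\min}\|^2\le CNR/(r\ln n)$.

Returning to the original units multiplies this by $\sigma^2/R$, which proves the upper bound. The matching lower bound is Theorem 4.1 with $h=R$, because $\Lambda(T)\le C\ln(RT)$ in the stated range of $T$. ∎

## 6. Conclusions

We have studied distributed convex optimization in dimension at least two, with one strongly convex agent, when gradients are evaluated at noisy estimates and all readings are noisy with bounded gain. In this model the noise gain of any uniform stability estimate must grow almost linearly with the number of agents, unless the settling time is superpolynomial. The bound persists with centralized processing and unlimited memory. On bounded-degree expanders, a suitably tuned proportional-integral dynamics is within a logarithmic factor of it.

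The estimator of Theorem 4.4 is centralized, uses the noise level, and does not satisfy (3.3). We leave open whether a distributed algorithm satisfying (3.3) can gain the logarithmic factor. Our lower bound uses a soft direction and a stiff one, so the case $d=1$ also remains open.

## Appendix

The following estimate is used in Proposition 5.2. It is uniform in the number of terms because the coefficients are integers. Its last step is the Modica–Mortola argument [12] for the cost of a transition between two wells.

**Lemma A.1.** *Let $b$, $V$ and $\zeta$ be as in Proposition 5.2, and let $J=[t_-,t_+]\subseteq[-\tau,(n+1)\tau]$. Let $\mathcal G$ be generated by $\zeta$, by $V$, and by $b$ outside $(t_-,t_+)$. Let $t_1,\dots,t_p\in[t_-+\tau,t_+-\tau]$, and let $q_1,\dots,q_p$ be integers with nonzero sum. Then, given $\mathcal G$, the variable $\sum_mq_mb_{t_m}$ is Gaussian with variance at least $\tau/16$.*

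*Proof.* The pair $(b,V)$ is Gaussian and independent of $\zeta$. So the conditional law is Gaussian, and its variance is the least mean square error of a linear predictor. Since $b_{t_-}$ is known, we need to predict
$$X:=\sum_mq_m(b_{t_m}-b_{t_-})=\int_J\vartheta\,\mathrm db,\qquad\vartheta(t):=\sum_{m:\,t_m>t}q_m.$$
The function $\vartheta$ is integer valued. It equals a nonzero constant on $[t_-,t_-+\tau)$ and vanishes on $[t_+-\tau,t_+]$.

The $\sigma$-field $\mathcal G$ is generated by three groups of variables. The first is $b_{t_+}-b_{t_-}$. The second is the process $\mathrm d\tilde V=\tau^{-1}(b_t-b_{t_-})\mathrm dt+\mathrm dW^1$ on $J$. The third is independent of the increments of $b$ and $W^1$ on $J$, and can be discarded.

Predictors of the form $\theta(b_{t_+}-b_{t_-})+\tau\int_J\phi\,\mathrm d\tilde V$, with $\theta\in\mathbb R$ and $\phi\in L^2(J)$, are dense among the remaining ones. Put $y(t):=\theta+\int_t^{t_+}\phi$. The error of such a predictor is $\int_J(\vartheta-y)\,\mathrm db+\tau\int_J\dot y\,\mathrm dW^1$, and its variance is
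$$\int_J\big((\vartheta-y)^2+\tau^2\dot y^2\big)\mathrm dt.$$

If $|\vartheta-y|\ge\frac14$ throughout the first or the last subinterval of length $\tau$, this integral is at least $\tau/16$. Otherwise $|y|$ takes a value above $\frac34$ and a value below $\frac14$. There is then an interval on which $|y|$ stays in $[\frac14,\frac34]$ and passes from one endpoint to the other. On that interval $|\vartheta-y|\ge\frac14$, because $\vartheta$ is an integer. The integrand there is at least $2\tau|\vartheta-y||\dot y|\ge\frac\tau2|\dot y|$, so the integral is at least $\tau/4$. ∎
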